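# The Memory Cost of Playing Muller Games in a Hurry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fearnley and Zimmermann showed that a Muller game keeps its winner if plays are stopped once some set of vertices reaches score 3. They asked whether a winning strategy for this finite-time game can be turned into a small finite-state winning strategy for the infinite game. We show that no conversion is polynomial in the number of memory states and the number $N$ of vertices, in either direction. There are games in which three states win the finite-time game while the infinite game requires $3^{N/3-1}$. There are also games in which two states win the infinite game while the finite-time game requires $2^{(N-5)/2}$. For memory that is updated along edges, the numbers three and two are optimal. Both gaps remain exponential for every fixed threshold $k\ge3$, with $k$ and $2k+1$ states in place of three and two. A conversion without blow-up does exist if the finite-time strategy is measured by the size of its tree of plays.

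## 1 Introduction

The winner of a play in a Muller game depends on the set of vertices that are visited infinitely often. McNaughton [9] proposed to let a referee end such a play early. The referee keeps a score for every set $F$ of vertices, which counts the complete visits to $F$ since the play was last outside $F$. The owner of the first set to reach a threshold wins. Fearnley and Zimmermann [4] proved that threshold 3 preserves the winning regions.

For synthesis, one needs a strategy as well as the winner. Fearnley and Zimmermann therefore asked whether a winning strategy for the finite-time game can be turned into a small finite-state winning strategy for the Muller game. They suggested that this might yield memory structures tailored to the arena. For such an approach to work well, the two games should need comparable amounts of memory. We show that either of them can need exponentially more than the other.

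The following game illustrates one direction. In every round, Player 1 announces a word of length $n$, and Player 0 may then ring a bell. She has to ring infinitely often if he changes his word infinitely often, and finitely often otherwise. In the infinite game she must compare his words, which takes exponentially many states. In the finite-time game she simply rings after every third round. If the three words were equal, the referee has already stopped the play in her favor. Thus, the referee does the comparison for her.

**Our contribution.** We measure a strategy by its number of memory states, where the memory reads the edges of the play (Definition 2). Let $N$ be the number of vertices and $k\ge3$ the threshold.

1. A strategy with fewer than $k$ states that wins the finite-time game also wins the Muller game (Lemma 3). This is sharp for every $k$: there are games in which $k$ states win the finite-time game, but the Muller game requires $3^{N/3-1}$ (Theorem 5).
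2. A strategy with at most $k/2$ states that wins the Muller game also wins the finite-time game (Lemma 4). This is sharp for $k=3$: there are games in which two states win the Muller game, but the finite-time game requires $2^{(N-5)/2}$ (Theorem 9).
3. For $k=3$, there are games in which $N-1$ states win the Muller game, but the finite-time game requires $N!/2^{O(N)}$ (Theorem 11).
4. For every $k$, there are games in which $2k+1$ states win the Muller game, but the finite-time game requires $2^{\Omega(N/k^3)}$ (Theorem 12).

The first item answers the question from [4] negatively when the given strategy is measured by its memory. The answer is positive when it is measured by its tree of plays (Theorem 8). The other lower bounds apply in particular to strategies that keep the opponent's scores below $k$. Hence, the score bound of [4] cannot in general be achieved with nearly optimal memory, even if it is relaxed to a larger constant.

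**Related work.** Muller games can be won with $2^{O(N\log N)}$ states [6], and factorial memory can be necessary [2]. These results do not compare the two games on a given arena. Fearnley and Zimmermann [4] give games in which Zielonka's strategy allows high scores. That example concerns one particular strategy, and a positional strategy keeps the scores low in the same games.

The closest later work is by Neider, Rabinovich, and Zimmermann [10]. They point out the difficulty of converting finite-time strategies and avoid it by a reduction to a safety game. This yields strategies with $2^{O(N\log N)}$ states that bound the opponent's scores by 2. So, Theorem 11 is optimal up to a constant factor in the exponent, and Theorem 9 shows that their memory structures can be exponentially large in games that are won with two states.

Trade-offs between memory and quality are known for games with counters [5] and for parity games with costs [11]. The bounded quantities there are given by counters or costs in the arena, and the results do not concern McNaughton's scores. Our lower bounds use cut-and-paste arguments from communication complexity [8]. Lemma 13 adapts a counting argument of Kaibel and Weltge [7].

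Section 2 fixes the notation, and Section 3 treats strategies that are small compared to the threshold. Sections 4 and 5 deal with the two directions of conversion. Section 6 extends the second direction to all thresholds, and Section 7 lists the remaining questions.

## 2 Definitions

We write $[n]=\{1,\dots,n\}$. An *arena* $G=(V,V_0,V_1,E)$ is a finite directed graph without dead ends, whose vertices are partitioned between Player 0 and Player 1. A *play* is an infinite path. The set of vertices on a path $w$ is $\mathrm{Occ}(w)$, and the set of vertices that a play $\rho$ visits infinitely often is $\mathrm{Inf}(\rho)$.

In a *Muller game* $\mathcal G=(G,\mathcal F_0,\mathcal F_1)$, the pair $(\mathcal F_0,\mathcal F_1)$ partitions $2^V$, and Player $i$ wins $\rho$ if $\mathrm{Inf}(\rho)\in\mathcal F_i$. A *strategy* for Player $i$ picks a successor for every finite path that ends in $V_i$. It wins from $v$ if Player $i$ wins every play from $v$ that is consistent with it.

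A non-empty set $F$ *reaches score $s$* in a path if the path has an infix $w_1\cdots w_s$ with $\mathrm{Occ}(w_j)=F$ for all $j$. We call this infix a *witness* and the words $w_j$ its *blocks*. A witness stays inside $F$ and visits every vertex of $F$ at least $s$ times.

For $k\ge3$, the *finite-time game* $\mathcal G^k$ stops a play at the shortest prefix in which some set reaches score $k$. This prefix has length at most $k^{|V|}$ [4], and the set is unique [9, 4]. Player $i$ wins if the set is in $\mathcal F_i$.

**Theorem 1 ([4]).** *If Player $i$ wins $\mathcal G$ from $v$, then she has a strategy from $v$ under which no set in $\mathcal F_{1-i}$ reaches score 3. Consequently, $\mathcal G$ and $\mathcal G^k$ have the same winning regions for every $k\ge3$.*

We call a path a *$k$-refutation* if some set reaches score $k$ in it, and all sets that do so are in $\mathcal F_1$. If a strategy for Player 0 wins $\mathcal G^k$ from $v$, then no $k$-refutation starting in $v$ is consistent with it. From now on, all strategies are for Player 0.

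**Definition 2 (Memory).** A strategy with $m$ *states* is given by a set $M$ of size $m$, an initial state $q_0\in M$, an update function $\mathrm{upd}\colon M\times E\to M$, and a function $\mathrm{nxt}\colon V_0\times M\to V$ that picks a successor of the current vertex. We write $\mathrm{mem}(\mathcal G,v)$ and $\mathrm{mem}(\mathcal G^k,v)$ for the least number of states of a strategy that wins the respective game from $v$.

Positional strategies have one state. Counting the current vertex as part of the state changes sizes by a factor of at most $|V|$. A memory that reads only the target of each edge, as in [10], is a special case of Definition 2, so our lower bounds apply to it. The strategies that witness our gaps are of this special kind, except for the two-state strategy of Theorem 9, which can be implemented with four such states.

The *graph* of a finite-state strategy has the *nodes* $V\times M$. For $(v,v')\in E$, it has an edge from $(v,q)$ to $(v',\mathrm{upd}(q,(v,v')))$ whenever $v\in V_1$ or $v'=\mathrm{nxt}(v,q)$. The paths from $v$ that are consistent with the strategy correspond to the paths from $(v,q_0)$ in this graph. Note that a strategy keeps prescribing moves after the referee has stopped the play.

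## 3 Small Strategies Win Both Games

This section shows that no conversion is needed if a strategy is small compared to the threshold. We begin with strategies for the finite-time game. If such a strategy loses an infinite play, then Player 1 has to exploit this without letting another set score first. He does so by always heading for the vertex that has waited longest.

**Lemma 3.** *A strategy with $m<k$ states that wins $\mathcal G^k$ from $v$ also wins $\mathcal G$ from $v$.*

*Proof.* Suppose that a consistent play from $v$ has infinity set $F\in\mathcal F_1$. Let $C$ be the set of nodes that it visits infinitely often. Any two nodes of $C$ are joined by a path inside $C$ with at least one edge.

We build another consistent play from *legs*, each starting at the node where the previous one ends. Leg 0 is a shortest path from $(v,q_0)$ to $C$. The *target* of each later leg is a vertex $t\in F$ that has been visited least recently when the leg starts, where unvisited vertices count as least recent. The leg is a shortest path inside $C$, with at least one edge, to a node with vertex $t$.

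If some vertices of $F$ were visited only finitely often, then from some point on every target would be one of them, which is absurd. Hence, $F$ reaches every score. We show that a set $F'\ne F$ can reach score $s$ only if $s\le m$. The play is then a $k$-refutation, which is a contradiction.

If $F'\not\subseteq F$, then some vertex of $F'$ occurs only on leg 0. This leg repeats no node, so $s\le m$.

Now let $F'\subsetneq F$, with witness $w_1\cdots w_s$. Since $|F|\ge2$, a target is never the vertex at which its leg starts. Thus, every leg $j\ge1$ repeats no node and visits its target only at its end.

No leg $j\ge1$ ends inside $w_2\cdots w_s$. Otherwise, its target $t$ is in $F'$ and occurs in $w_1$, necessarily before the leg starts. At the start of the leg, $t$ was then more recent than every vertex of $F\setminus F'$, contrary to its choice.

So, the part of the play from the last position of $w_1$ to the end of $w_s$ lies within a single leg, or within legs 0 and 1. It repeats no node in either case, as leg 0 meets $C$ only at its end. The last vertex of $w_1$ occurs at least $s$ times in this part, which gives $s\le m$. ∎

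The converse direction is a pumping argument of the kind used by McNaughton [9].

**Lemma 4.** *If a strategy with $m$ states wins $\mathcal G$ from $v$, then no set in $\mathcal F_1$ reaches score $2m$ in a consistent play from $v$. Hence, the strategy wins $\mathcal G^k$ from $v$ whenever $k\ge2m$.*

*Proof.* Suppose that $w_1\cdots w_{2m}$ is a witness for $F\in\mathcal F_1$ in such a play. As the strategy is winning, no closed walk that is reachable from $(v,q_0)$ visits exactly the vertices of $F$.

Assume that for every $u\in F$ some node $(u,q_u)$ occurs in both $w_1$ and $w_2$. Then there is a non-empty walk within $F$ from each of these nodes to each of them. Concatenating these walks gives a forbidden closed walk. So, there is a vertex $u\in F$ whose occurrences in $w_1$ and $w_2$ have no state in common.

Pick an occurrence of $u$ in each of the $m+1$ blocks $w_1,w_2,w_4,\dots,w_{2m}$. The first two have different states. Every other pair encloses a whole block, so equal states would again give a forbidden closed walk. We have found $m+1$ distinct states, a contradiction. ∎

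Together, the lemmata show that $\mathrm{mem}(\mathcal G^k,v)=\mathrm{mem}(\mathcal G,v)$ whenever $k\ge2\,\mathrm{mem}(\mathcal G,v)$.

## 4 From Finite-time Games to Muller Games

We now show that allowing one more state than in Lemma 3 opens an exponential gap.

**Theorem 5.** *For every $n\ge1$ there is a Muller game $\mathcal A_n$ with $3n+3$ vertices, won by Player 0 from every vertex, such that for every vertex $v$ and every $k\ge3$*
$$\mathrm{mem}(\mathcal A_n^k,v)\le k\qquad\text{and}\qquad\mathrm{mem}(\mathcal A_n,v)\ge3^n .$$

The game formalizes the example from the introduction. It has vertices $g,h,z$ and $n$ *layers* $L_i=\{i\}\times[3]$. Player 0 owns only $h$. The edges are
$$g\to L_1\to L_2\to\cdots\to L_n\to h,\qquad h\to g,\qquad h\to z\to g,$$
where an arrow stands for all edges from its left side to its right side. The vertex $z$ is the bell.

A *round* is a path from $g$ to the next $h$. It spells a word $x\in[3]^n$ and visits the set $C_x=\{g,h\}\cup\{(i,x_i)\mid i\in[n]\}$. Call a set *thin* if it has at most one vertex in each layer. We let $F\in\mathcal F_0$ if and only if

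- $F$ is thin and $z\notin F$, or
- $F$ is not thin and $z\in F$.

**Lemma 6.** *A strategy with $k$ states wins $\mathcal A_n^k$ from every vertex.*

*Proof.* Player 0 counts modulo $k$ how often $h$ is entered, and moves to $z$ exactly when the counter is 0. We show that no $F\in\mathcal F_1$ is the first set to reach score $k$.

Let $F$ be not thin, with $z\notin F$. A witness for score $k$ avoids $z$ and visits some layer at least $2k$ times. However, between $k+1$ visits to a layer, $h$ is entered $k$ times, and hence $z$ is visited. So, $F$ never reaches score $k$.

Let $F$ be thin, with $z\in F$. A witness for score $k$ contains two consecutive visits to $z$, and there are $k$ rounds between them. These rounds stay in the thin set $F$, so they all spell the same word $x$. Thus, $C_x$ reaches score $k$ before $F$ does. ∎

**Lemma 7.** *A strategy that wins $\mathcal A_n$ from some vertex has at least $3^n$ states.*

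*Proof.* Fix $x\in[3]^n$ and let Player 1 spell $x$ in every round. The infinity set is thin, so the strategy visits $z$ only finitely often. Hence, its graph has a reachable closed walk through some node $(h,q_x)$ that visits exactly $C_x$.

Suppose that $q_x=q_y$ for $x\ne y$. Alternating between the two closed walks gives a consistent play with infinity set $C_x\cup C_y$. This set is not thin and does not contain $z$, so Player 1 wins. Therefore, the states $q_x$ are pairwise distinct. ∎

Theorem 5 follows from the two lemmata and Theorem 1.

The counter in Lemma 6 is a succinct description of a large tree of plays. The next result shows that this succinctness is the only source of the gap. We fold the tree by back edges, as is done for first-cycle games [3, 1]. The additional point is to control the union of overlapping cycles, for which we use McNaughton's observation that the sets with positive score form a chain [9, 4].

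**Theorem 8.** *Let $k\ge3$, let $\sigma$ win $\mathcal G^k$ from $v$, and let $\mathcal T$ be the tree of finite paths from $v$ that are consistent with $\sigma$ and in which no set reaches score $k$. Then $\mathrm{mem}(\mathcal G,v)\le|\mathcal T|$.*

*Proof.* The states are the paths in $\mathcal T$, and the current state always ends in the current vertex. The initial state is $v$, and in state $w$ Player 0 plays $\sigma(w)$.

After a move to $u$, the new state is $wu$ if $wu\in\mathcal T$. Otherwise, $wu=p\,w_1w_2w_3$ with three blocks for some set in $\mathcal F_0$. The new state is then a fixed prefix $w'$ of $wu$ that ends at an occurrence of $u$ in $w_2$. We call $e=(w,w')$ a *back edge* and write $F_e$ for the set. The *cycle* of $e$ consists of $e$ and the tree path from $w'$ to $w$. It visits exactly the vertices of $F_e$, as it stays in $w_2w_3$ and includes $w_3$.

Call $F$ *open* at a state if the state has a suffix with occurrence set $F$. Sets that are open at the same state are comparable. Every state on the cycle of $e$ has the form $p\,w_1x$ with $\mathrm{Occ}(x)\subseteq\mathrm{Occ}(w_1)=F_e$. Hence, $F_e$ is open on the whole cycle, and a superset of $F_e$ is open either at all states of the cycle or at none.

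Consider a play consistent with the new strategy. The tree edges and back edges that it uses infinitely often form a strongly connected graph $H$. A subtree can be entered only by the tree edge into its root, and left only by a back edge. So, $H$ contains the cycle of each of its back edges, and each tree edge of $H$ lies on such a cycle. The infinity set is therefore the union of the sets $F_e$ with $e$ in $H$.

Let $F$ be maximal among these sets. If $F$ is open at some state on the cycle of a back edge $e$ of $H$, then $F_e\subseteq F$ by comparability and maximality. Hence, $F$ is open on that whole cycle. Since $H$ is connected, this spreads to all its cycles. The infinity set is thus $F\in\mathcal F_0$. ∎

## 5 From Muller Games to Finite-time Games

By Lemma 4, a positional winning strategy also wins the game with threshold 3. For two states, the situation changes completely.

**Theorem 9.** *For every $n\ge1$ there is a Muller game $\mathcal B_n$ with $2n+5$ vertices and a vertex $b$ such that a strategy with two states wins $\mathcal B_n$ from every vertex, but $\mathrm{mem}(\mathcal B_n^3,b)\ge2^n$.*

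The vertices are $a,b,r,u,z$ and $x_i,y_i$ for $i\in[n]$. Player 0 owns only $u$. The edges are
$$a\leftrightarrow x_i,\qquad b\leftrightarrow y_i,\qquad x_i\to y_i\qquad(i\in[n]),$$
$$b\to b,\qquad b\to a,\qquad a\to r\to b,\qquad a\leftrightarrow u,\qquad u\to z\to a .$$
We call the edges $x_i\to y_i$ *bridges*. We let $F\in\mathcal F_1$ if and only if

- (B1) $z\in F$ and there is no $i$ with $x_i,y_i\in F$, or
- (B2) $b,u\in F$ and $r,z\notin F$.

To win the Muller game, Player 0 sets a flag whenever a bridge is used. At $u$, she moves to $z$ and clears the flag if it is set, and moves to $a$ otherwise. If $z$ is visited infinitely often, then some bridge is used infinitely often, so the infinity set violates (B1). If $b$ and $u$ are visited infinitely often and $r$ is not, then bridges are used infinitely often. Then $z$ is visited infinitely often, so (B2) is violated as well.

In the finite-time game, Player 0 cannot wait until a bridge is used. She has to notice that both ends of a bridge have been visited, which is a set disjointness problem. To make this precise, let $\overline S=[n]\setminus S$ for $S\subseteq[n]$, and define the paths
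$$\alpha_S=a\prod_{i\in S}(x_i\,a),\qquad\beta_S=b\prod_{i\in S}(y_i\,b),$$
with indices in increasing order. An *$S$-probe* is a path
$$\beta_S\ \alpha_{\overline S}\ u\,[z]\ \alpha_{\overline S}\ u\,[z]\ a\ r,$$
where each $[z]$ is either $z$ or empty, as Player 0 decides.

There is no edge from $a$ to $a$ or $b$. Hence, no subset of $\{a,b\}$ reaches score 3 in a path without the infix $bbb$, and none of the paths below has this infix. All other vertices occur at most twice in a probe. So, no set reaches score 3 within a single probe.

**Lemma 10.** *Let $\sigma$ win $\mathcal B_n^3$ from $b$. If Player 1 plays $S$-probes repeatedly against $\sigma$, then one of the first three avoids $z$.*

*Proof.* Otherwise, the three probes have the same occurrence set, which reaches score 3. Let $F$ be any set that reaches score 3 in their concatenation.

If $z\notin F$, then its witness contains no complete probe and thus at most one $r$. This implies $r\notin F$, so the witness lies within a single probe, which is impossible. Hence, $z\in F$. No $S$-probe visits both ends of a bridge, so $F$ satisfies (B1). The three probes form a 3-refutation, a contradiction. ∎

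*Proof of Theorem 9.* It remains to prove the lower bound. Let $\sigma$ be a finite-state strategy that wins $\mathcal B_n^3$ from $b$. For each $S$, let $p_S$ consist of the at most two $S$-probes that precede the first one avoiding $z$. Let $q_S$ be the state after $p_S\beta_S$. We show that these $2^n$ states are distinct.

Suppose that $q_S=q_T$ and $i\in S\setminus T$. Consider the path
$$p_S\ \big(\beta_S\,\alpha_{\overline T}\,u\big)\ \big(\alpha_{\overline T}\,u\,a\,x_i\,y_i\,\beta_{S\setminus\{i\}}\big)\ \big(\beta_S\,\alpha_{\overline T}\,u\big).$$
After $p_S\beta_S$, the strategy is at the node $(b,q_T)$. So, it moves from $u$ to $a$ twice, as in the $T$-probe that avoids $z$. All later moves on the path are made by Player 1. Hence, the path is consistent with $\sigma$.

Each of the three bracketed parts has the occurrence set
$$\{a,b,u\}\cup\{y_j\mid j\in S\}\cup\{x_j\mid j\notin T\},$$
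so some set reaches score 3. Let $F$ be any set that does. As $r$ occurs at most twice, the witness for $F$ avoids $r$. It does not lie within a probe, so it lies within the concatenation of the bracketed parts. In particular, $r,z\notin F$.

The set $F$ contains a vertex other than $a$ and $b$. In the bracketed parts, any three occurrences of the same $x_j$ or $y_j$ enclose an occurrence of $u$. Thus, $u\in F$ in every case. The witness then contains all three occurrences of $u$, and hence also $b$. So, $F$ satisfies (B2), and the path is a 3-refutation, a contradiction. ∎

If the strategy for the Muller game may use linearly many states, the gap becomes factorial.

**Theorem 11.** *For every $n\ge2$ there is a Muller game $\mathcal C_n$ with $n+1$ vertices and a vertex $v$ such that a strategy with $n$ states wins $\mathcal C_n$ from every vertex, but $\mathrm{mem}(\mathcal C_n^3,v)\ge(n-1)!/2^{n-2}$.*

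*Proof.* Let $V=[n]\cup\{c\}$ and $E=(V\times V)\setminus\{(c,c)\}$. Player 0 owns only $c$, and $F\in\mathcal F_1$ if and only if $c\in F$ and $F\neq V$. She wins the Muller game by moving from $c$ to $1,\dots,n$ in cyclic order.

Let $\sigma$ be a finite-state strategy that wins $\mathcal C_n^3$ from $v=1$. For a permutation $\pi=\pi_1\cdots\pi_n$ of $[n]$ with $\pi_1=1$, let $q_\pi$ be the state after $\pi_1\cdots\pi_n\pi_1$.

Fix $t$ with $2\le t\le n-1$, and let Player 1 continue with $\pi_2\cdots\pi_{t-1}c$. Player 0 moves to some vertex $a$, Player 1 returns to $c$, and she moves to some vertex $a'$. The vertices $a$ and $a'$ are determined by $q_\pi$ and $\pi_1,\dots,\pi_{t-1}$.

We claim that $\pi_t\in\{a,a'\}$. Otherwise, let $\gamma$ and $\gamma'$ list the elements of $[n]\setminus\{\pi_t\}$ and $[n]\setminus\{\pi_t,a'\}$, respectively. The path
$$\pi_1\cdots\pi_t\ \big(\pi_{t+1}\cdots\pi_n\,\pi_1\cdots\pi_{t-1}\,c\big)\ \big(a\,c\,a'\,\gamma'\big)\ \big(\gamma\,c\big)$$
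is consistent with $\sigma$, and $V\setminus\{\pi_t\}$ reaches score 3 in it. The set $V$ does not, since $\pi_t$ occurs only once. No set without $c$ does either, since an infix without $c$ contains each vertex at most twice. So, the path is a 3-refutation, which proves the claim.

Given $q_\pi$, there are thus at most two choices for each of $\pi_2,\dots,\pi_{n-1}$ in turn. Hence, each state serves at most $2^{n-2}$ of the $(n-1)!$ permutations. ∎

## 6 Raising the Threshold

The proofs in the previous section exploit that threshold 3 leaves Player 0 very little time to react. We now show that no constant amount of extra time closes the gap.

**Theorem 12.** *For all $k\ge3$ and $n\ge1$ there is a Muller game $\mathcal D$ with $(2k+2)n+2$ vertices and a vertex $c$ such that a strategy with $2k+1$ states wins $\mathcal D$ from every vertex, but*
$$\mathrm{mem}(\mathcal D^k,c)\ \ge\ 2^{\,n/(4k(2k+1))}.$$

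Let $m=2k+1$. The vertices are $c$, $u_1,\dots,u_{n+1}$, and $v_{i,j}$ for $i\in[n]$ and $j\in[m]$. Player 0 owns $u_1,\dots,u_n$. The edges are
$$c\to u_1,\qquad u_i\to v_{i,j}\to u_{i+1},\qquad v_{i,j}\to v_{i,j'}\ \ (j\ne j'),\qquad u_{n+1}\to u_1,\qquad u_{n+1}\to c .$$
Again, $F\in\mathcal F_1$ if and only if $c\in F$ and $F\ne V$.

To win the Muller game, Player 0 keeps a counter $j\in[m]$, advances it cyclically whenever $c$ is entered, and moves from each $u_i$ to $v_{i,j}$. Between two visits to $c$, the play passes through every $u_i$. So, if $c$ is visited infinitely often, then every vertex is.

In the finite-time game, Player 1 will try to leave out exactly one vertex $v_{i,j}$. He hides it by spreading his visits over two passes through the arena. The following lemma bounds how many pairs of passes a strategy can treat alike. Its proof follows the induction of Kaibel and Weltge [7] for unique disjointness. The new ingredient is the function $J$, which accounts for the moves of Player 0.

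Let $\Sigma=\{0,1,\dots,m\}$. Two words $x,y\in\Sigma^\ell$ *collide at $i$* if $x_i=y_i\ne0$. They are *separated* if for every $i$ we have $x_i=0$ or $y_i=0$. We write $x_{<i}$ for $x_1\cdots x_{i-1}$.

Let $J$ map each pair of words of equal length less than $n$ to a proper subset of $[m]$. For $\ell\le n$, we say that $J$ *guards* a product $A\times B\subseteq\Sigma^\ell\times\Sigma^\ell$ if $x_i\in J(x_{<i},y_{<i})$ whenever $(x,y)\in A\times B$ collide at $i$ and nowhere else.

**Lemma 13.** *A product $A\times B\subseteq\Sigma^\ell\times\Sigma^\ell$ that is guarded by $J$ contains at most $(2m)^\ell$ separated pairs.*

*Proof.* We use induction on $\ell$, where $\ell=0$ is trivial. For $j\in\Sigma$, let $A^j=\{x\mid xj\in A\}$ and $B^j=\{y\mid yj\in B\}$. Consider the $2m$ products
$$R_j=(A^0\cup A^j)\times B^0,\qquad R'_j=A^0\times(B^0\cup B^j)\qquad(j\in[m]).$$
Every pair in one of them extends to a pair in $A\times B$ that does not collide at $\ell$. So, each product is guarded by $J$ and contains at most $(2m)^{\ell-1}$ separated pairs.

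Fix a separated pair $(x,y)$ of length $\ell-1$. Its separated extensions are $(x0,y0)$ and the pairs $(xj,y0)$ and $(x0,yj)$ for $j\in[m]$. Let $d$ of these lie in $A\times B$. It suffices to show that $(x,y)$ lies in at least $d$ of the $2m$ products.

- Suppose that $(x0,y0)\notin A\times B$. Each extension $(xj,y0)$ in $A\times B$ puts $(x,y)$ into $R_j$, and each extension $(x0,yj)$ in $A\times B$ puts it into $R'_j$. This gives $d$ products.
- Suppose that $(x0,y0)\in A\times B$. Then $(x,y)$ lies in all $2m$ products, so we only have to exclude $d=2m+1$. In that case, $(xj,yj)\in A\times B$ for every $j\in[m]$. These pairs collide only at $\ell$, so $J(x,y)=[m]$, a contradiction. ∎

*Proof of Theorem 12.* It remains to prove the lower bound. Let $\sigma$ win $\mathcal D^k$ from $c$ with state set $M$.

For $x\in\Sigma^n$, an *$x$-pass* is the following path from $u_1$ to $u_{n+1}$. After Player 0 has moved from $u_i$ to $v_{i,j}$, Player 1 visits all $v_{i,j'}$ with $j'\in[m]\setminus\{j,x_i\}$ in increasing order, and then moves to $u_{i+1}$. A pass repeats no vertex. It omits $v_{i,j}$ exactly if $x_i=j$ and Player 0 does not move there.

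A *round* consists of $c$, an $x$-pass, and a $y$-pass. Let $\rho(x,y)$ be the path of $k$ such rounds that is consistent with $\sigma$. Its *trace* is the tuple of the $2k$ states at the beginnings of its passes.

Fix a trace. Let $A$ and $B$ be the sets of first and second components of the pairs $(x,y)$ with this trace. The state at the end of a pass depends only on the state at its beginning and on the word used in it. By induction over the passes, every pair in $A\times B$ therefore has the fixed trace.

Given the trace, the moves of Player 0 at $u_i$ depend only on $x_{<i}$ and $y_{<i}$. Let $J(x_{<i},y_{<i})$ be the set of all $j$ such that she moves to $v_{i,j}$ in one of the passes. It has at most $2k<m$ elements.

We claim that $J$ guards $A\times B$. Suppose that $(x,y)\in A\times B$ collide only at $i$, and that $j=x_i$ is not in $J(x_{<i},y_{<i})$. Then every round of $\rho(x,y)$ visits exactly $V\setminus\{v_{i,j}\}$, so this set reaches score $k$. The set $V$ does not, as $v_{i,j}$ is never visited. No set without $c$ does either, since an infix without $c$ contains each vertex at most twice. Hence, $\rho(x,y)$ is a $k$-refutation, which proves the claim.

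There are $(2m+1)^n$ separated pairs, and by Lemma 13 at most $(2m)^n$ of them share a trace. Therefore,
$$|M|^{2k}\ \ge\ \Big(1+\frac1{2m}\Big)^{n}\ \ge\ 2^{\,n/(2m)},$$
which is the stated bound. ∎

## 7 Conclusion

Stopping a Muller game at a fixed score $k\ge3$ preserves its winner, but it can change the memory required from constant to exponential, in either direction. For threshold 3, we have determined in both directions the least number of states for which this happens. For the conversion asked for in [4], we have done so for every threshold.

Two questions remain open. First, for the conversion to the finite-time game with threshold $k>3$, we only know that the least number of states that allows an exponential gap is larger than $k/2$ and at most $2k+1$. Second, when the given strategy has constantly many states, our lower bounds are $2^{\Omega(N)}$, while the general upper bounds are $2^{O(N\log N)}$ [6, 10]. We do not know whether the factorial gap of Theorem 11 can occur in this case, in either direction.
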